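# An Optimal Sampling Algorithm for Non-smooth Finite-Sum Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order oracle complexity of sampling from $\pi\propto\exp(-\psi-\frac1n\sum_{i=1}^n\ell_i)$. Here $\psi$ is a known $\mu$-strongly convex function, and the losses $\ell_i$ are convex and $G$-Lipschitz in mean square. A query returns the value and a subgradient of one loss. We give an algorithm that reaches total variation error $\varepsilon$ with $\widetilde O(1+\sqrt n\,G/\sqrt\mu)$ queries, and a lower bound that matches up to logarithmic factors. The upper bound needs no warm start, is independent of the dimension, and is polylogarithmic in $1/\varepsilon$. Earlier high-accuracy samplers need $\widetilde O(nG^2/\mu)$ queries, or $\widetilde O(G^2/\mu)$ if every loss is $G$-Lipschitz. Any method that only evaluates the whole sum needs $\Omega(nG/\sqrt\mu)$.

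## 1 Introduction

Bayesian posteriors, Gibbs posteriors and the exponential mechanism of differential privacy all have potentials that are sums over data points. The summands are often non-smooth, as with the hinge loss, the quantile loss and total variation penalties. We study the problem of sampling from
$$\pi(x)\propto\exp\Big(-\psi(x)-\frac1n\sum_{i=1}^n\ell_i(x)\Big),\qquad x\in\mathbb R^d.\tag{1}$$
The prior term $\psi$ is known and $\mu$-strongly convex. The losses are convex, and a query $(i,x)$ returns $\ell_i(x)$ and a subgradient of $\ell_i$ at $x$. We assume that
$$\frac1n\sum_{i=1}^n\big(\ell_i(x)-\ell_i(y)\big)^2\le G^2\|x-y\|^2\qquad\text{for all }x,y.\tag{2}$$
This holds if every loss is $G$-Lipschitz, but it is much weaker. For linear predictors with 1-Lipschitz losses, $G^2$ can be the top eigenvalue of the second moment matrix of the features, instead of their largest squared norm.

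Gopi, Lee and Liu [11] sample from (1) with $\widetilde O(G^2/\mu)$ queries when every loss is $G$-Lipschitz. They show that this cannot be improved in general if only function values are available. Under (2) alone, their method and later ones [5, 9] can be applied to the whole sum, at a cost of $\widetilde O(nG^2/\mu)$ queries. To our knowledge, it has remained open what the complexity is with subgradients, and whether finiteness of the sum helps.

In optimization it does not help. Reaching accuracy $\varepsilon$ in high dimension takes order $G^2/(\mu\varepsilon)$ subgradient queries for every $n$. The accelerated rate $\sqrt n\,G/\sqrt{\mu\varepsilon}$ requires a proximal oracle for each loss [26].

We show that for sampling, subgradients suffice for the accelerated rate: the complexity under (2) is $\widetilde\Theta(\sqrt n\,G/\sqrt\mu)$. Up to logarithms, this is a factor $\sqrt n$ below what any full-batch method can achieve, and it is less than one pass over the data when $G^2/\mu\ll n$.

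### 1.1 Related work

**Non-smooth and composite sampling.** The bounds in [5, 9, 11] use the proximal sampler [14]. Its step size is of order $G^{-2}$ and it moves diffusively, which causes the quadratic dependence on $G/\sqrt\mu$. Mou et al. [21] treat the explicit part of a composite potential exactly, so that it cancels from the acceptance rule. We treat $\psi$ by the same principle, in the continuous-time form of [1, 24].

**Finite sums.** For smooth losses with condition number $\kappa$, Lee, Shen and Tian [14] obtain $\widetilde O(n+\kappa\max\{d,\sqrt{nd}\})$ queries. Variance reduction of this kind relies on the continuity of gradients, which we do not have.

**Acceleration.** Lu [16] proved that underdamped Langevin dynamics converges in relative entropy at the accelerated rate. He did so by bounding the second time derivative of a Wasserstein distance. Monmarché and Wang [20] and Mitra et al. [19] extended this to exact Hamiltonian Monte Carlo with random integration times. Our Lemma 3 is a version of Lu's inequality for non-smooth jump processes, and we turn it into a contraction in the manner of [19]. Accelerated high-accuracy samplers that evaluate the whole potential appear in [6, 27].

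**Auxiliary variables and bouncy samplers.** Giving each factor its own auxiliary variable goes back to product slice sampling [7, 8]. Liftings to the epigraph of the whole potential are used in [13, 15]. Our velocity jumps are those of the local bouncy particle sampler [3, 23], with the normal component redrawn as in forward event-chain Monte Carlo [18]. The new ingredients are Lemmas 1 and 2, which control such jumps far from equilibrium with errors that do not accumulate over the $n$ losses.

**Basic definitions and notation.** We write $\|\cdot\|$ for the Euclidean norm, $W_2$ for the Wasserstein distance, $\mathrm{KL}$ for relative entropy and $\mathrm{Ent}$ for differential entropy. In these expressions a random variable stands for its law. The standard normal density on $\mathbb R$ is $\gamma$, and $v_+=\max\{v,0\}$. The notation $\widetilde O$ hides powers of logarithms of $n$, $G/\sqrt\mu$ and $1/\varepsilon$.

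## 2 The Lifted Bouncy Sampler

From now on we write the potential as $\psi+\sum_i f_i$, so that $f_i=\ell_i/n$ in (1). We rescale $x$ so that $\mu=1$. The algorithm uses weights $c_i>0$ for which $f_i$ is $c_i$-Lipschitz, and a logarithmic parameter $L\ge6$.

### 2.1 The lifted distribution

We add one coordinate for each loss. For $z=(x,s)\in\mathbb R^m$, where $m=d+n$, define
$$b_i(z)=f_i(x)-c_is_i,\qquad \omega(b)=\begin{cases}e^b,&b\le\log L,\\ L(1+b-\log L),&b>\log L,\end{cases}$$
$$V_0(z)=\psi(x)+\sum_ic_is_i,\qquad V(z)=V_0(z)+\sum_i\omega(b_i(z)).$$
All these functions are convex, and $0<\omega'\le L$. One can picture $s_i$ as a particle that falls under gravity onto a soft floor at height $f_i(x)/c_i$.

Let $\Pi\propto e^{-V}$. We have $V=\psi+\sum_if_i+\sum_i(\omega(b_i)-b_i)$. Hence under $\Pi$ the variables $x,b_1,\dots,b_n$ are independent, $x$ has law $\pi$, and each $b_i$ has the law $Q$ with density proportional to $e^{b-\omega(b)}$.

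### 2.2 Dynamics with capped rates

The state is a position $z$ and a velocity $p\in\mathbb R^m$. Between jumps it follows the Hamiltonian flow
$$\dot z=p,\qquad\dot p=-\nabla V_0(z),\tag{3}$$
which needs no queries. Let $g_i(x)$ be the subgradient of $f_i$ returned by the oracle, assumed measurable in $x$. Put
$$\nabla b_i=(g_i(x),-c_ie_i),\qquad\theta_i=\frac{\nabla b_i}{\|\nabla b_i\|},\qquad v_i=\langle\theta_i,p\rangle,\qquad a_i=\omega'(b_i)\|\nabla b_i\|.$$
Let $w(v)=\min\{v_+,\sqrt L\}$. Loss $i$ causes jumps at rate $a_iw(v_i)$, which is at most $\Lambda_i:=\sqrt2\,c_iL^{3/2}$. A jump replaces the component $v_i$ of $p$ by $-U$, where $U$ is a fresh variable with density proportional to $w\gamma$.

**Algorithm 1.** Draw $X$ from the density proportional to $e^{-\psi}$. Repeat the following round $N$ times, then output $X$.

1. Draw independent $\beta_i\sim Q$. Set $x=X$ and $s_i=(f_i(X)-\beta_i)/c_i$. Draw $p\sim\mathcal N(0,I_m)$, and draw a duration $\tau$ with density $(4-t)/8$ on $[0,4]$.
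2. Follow (3) for time $\tau$, while running independent Poisson clocks of rates $\Lambda_i$. When clock $i$ rings, query $f_i$ at the current $x$. With probability $a_iw(v_i)/\Lambda_i$, replace $p$ by $p-(v_i+U)\theta_i$.
3. Set $X=x$.

The coordinate $s_i$ affects nothing until clock $i$ rings. We therefore postpone the query for $f_i(X)$ in step 1 until the first ring of that clock in the round. The number of queries is then at most twice the number of rings.

## 3 Main results

### 3.1 Statement of the main results

**Assumption 1 (Known prior).** The function $\psi$ is $\mu$-strongly convex and has a Lipschitz gradient. The Lipschitz constant enters none of our bounds.

**Assumption 2 (Jointly Lipschitz losses).** The functions $f_i:\mathbb R^d\to\mathbb R$ are convex, and for known weights $c_i>0$,
$$\sum_{i=1}^n\frac{(f_i(x)-f_i(y))^2}{c_i^2}\le\mu\|x-y\|^2\qquad\text{for all }x,y.$$

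Let $M=\sum_ic_i$. We may assume $c_i\ge1/n$, since raising the weights to this level adds at most 1 to $M$.

**Theorem 1.** *There is a universal constant $C$ such that the following holds under Assumptions 1 and 2. Let $\varepsilon\in(0,1/2)$, and run Algorithm 1 with*
$$L=C\log\frac{n+M}{\varepsilon},\qquad N=\Big\lceil300L^2\log\frac M\varepsilon\Big\rceil.$$
*Then the output satisfies $\mathrm{KL}(X\|\pi)\le\varepsilon^2$, so its total variation error is at most $\varepsilon$. The expected number of queries is $O(ML^{9/2})$.*

Condition (2) is Assumption 2 with $c_i=G/\sqrt{n\mu}$. The cost for problem (1) is therefore $\widetilde O(1+\sqrt n\,G/\sqrt\mu)$. This is optimal up to the logarithms.

**Theorem 2.** *Let $n\ge1$ and $G/\sqrt\mu\ge32000$, and take $\psi=\frac\mu2\|x\|^2$. There is a dimension $d\le\max\{n,\sqrt n\,G/\sqrt\mu\}$ with the following property. Any randomized algorithm that has total variation error at most $1/4$ for all convex losses satisfying (2) makes at least $\sqrt n\,G/(320\sqrt\mu)$ queries in expectation on some instance.*

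Now take $n$ identical copies of the hard loss for $n=1$. Theorem 2 shows that a method which only evaluates the whole sum needs $\Omega(G/\sqrt\mu)$ such evaluations, that is, $\Omega(nG/\sqrt\mu)$ queries.

The total variation guarantee extends to any closed strongly convex $\psi$ whose domain has nonempty interior, so constraints are allowed. Replace $\psi-\frac\mu2\|\cdot\|^2$ by its Moreau envelope at scale $\eta$. This gives a function $\psi_\eta$ that satisfies Assumption 1, with $\psi_\eta\uparrow\psi$ as $\eta\downarrow0$. Let $\pi_\eta$ be the corresponding target. By Cauchy–Schwarz and sub-Gaussian concentration of Lipschitz functions,
$$d_{\rm TV}(\pi_\eta,\pi)\le\mathbb E_{\pi_\eta}\big[1-e^{\psi_\eta-\psi}\big]\le e^{M^2}\Big(1-\frac{\int e^{-\psi}}{\int e^{-\psi_\eta}}\Big)^{1/2}.$$
The right side tends to zero and does not depend on the losses, and $\eta$ does not affect the number of queries.

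### 3.2 Examples

For $\psi=\frac\mu2\|x\|^2$, the flow (3) has a closed form and acts on each coordinate separately. A coordinate then needs to be updated only when a query involves it, or at the end of a round.

**Generalized linear models.** Let $f_i$ be a convex 1-Lipschitz function of the $i$th entry of $\mathbf Ax$, where the design matrix $\mathbf A$ has no zero rows. This covers the hinge, quantile and logistic losses. We can take $c_i=\|\mathbf A\|_{\rm op}/\sqrt\mu$. A sample then costs
$$\widetilde O\big(n+d+\mathrm{nnz}(\mathbf A)\,\|\mathbf A\|_{\rm op}/\sqrt\mu\big)$$
real arithmetic operations. For logistic regression the condition number is $\kappa=1+\|\mathbf A\|_{\rm op}^2/(4\mu)$, so this is $\widetilde O(\sqrt\kappa)$ passes over the data from a cold start. The general-purpose bound of [6] is $\widetilde O(\sqrt\kappa\,d^{1/4})$ passes from a warm start.

**Total variation penalties.** Consider $\lambda\sum_{uv\in E}|x_u-x_v|$ on a graph of maximum degree $\Delta$. We can take $c_{uv}=\lambda\sqrt{2\Delta/\mu}$. When this quantity is bounded, the running time is nearly linear in the size of the graph.

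**The regularized exponential mechanism.** In [11], a Gaussian differential privacy parameter $\rho$ corresponds to $G/\sqrt\mu=\Theta(n\rho)$, and the mechanism is implemented with $\widetilde O(n^2\rho^2)$ value queries. For losses that are convex and Lipschitz on $\mathbb R^d$, Theorem 1 implements it with $\widetilde O(1+n^{3/2}\rho)$ first-order queries.

### 3.3 Proof overview

Consider one round, started from a variable $X$ with finite moments of all orders and finite $\mathrm{KL}(X\|\pi)$. Let $(Z_t,P_t)$ be the process of step 2, and let $X_t$ be the $x$-part of $Z_t$. Put $\widehat\Pi=\Pi\otimes\mathcal N(0,I_m)$. The chain rule splits the relative entropy into three nonnegative terms:
$$\mathrm{KL}\big((Z_t,P_t)\|\widehat\Pi\big)=K_t+S_t+D_t.$$
Here $K_t=\mathrm{KL}(X_t\|\pi)$, $S_t=\mathrm{KL}(Z_t\|\Pi)-K_t$, and $D_t$ is the conditional relative entropy of $P_t$ given $Z_t$. Step 1 ensures that $S_0=D_0=0$. The proof rests on two facts.

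- **Fact 1.** The total $K_t+S_t+D_t$ barely increases.
- **Fact 2.** Within constant time, an inverse polylogarithmic fraction of $K_0$ leaves the $x$-marginal.

Whatever moves into $S_t$ and $D_t$ is discarded at the end of the round.

#### 3.3.1 Fact 1: Capping the rates creates almost no entropy

Without the cap in $w$, the process would preserve $\widehat\Pi$ exactly. From a cold start the cap may be active most of the time, so we cannot simply compare the two processes. Instead we show that redrawing a large velocity removes as much entropy as the missed jumps create.

**Lemma 1.** *For $t\le4$, we have $K_t+S_t+D_t\le K_0+12M\sqrt L\,e^{-L/2}$.*

#### 3.3.2 Fact 2: The jumps act like a convex force

Let $k(v)=w(v)(v+\mathbb EU)\ge0$ and $r_{i,t}(z)=\mathbb E[k(v_i)\mid Z_t=z]$. The mean acceleration given $Z_t=z$ is
$$F_t(z)=-\nabla V_0(z)-\sum_ir_{i,t}(z)\,\omega'(b_i(z))\nabla b_i(z).\tag{4}$$
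In equilibrium, $r_{i,t}\approx1$ and $F_t\approx-\nabla V$. Out of equilibrium, each of the $n$ forces has the wrong strength. Even a small constant error per loss would be too much. The exponential shape of $\omega$ makes the errors quadratic in $r_{i,t}-1$, and their sum is then bounded by an entropy.

**Lemma 2.** *For each $t$ there is a function $\mathrm{err}_t\ge0$ such that, for almost every $z$ under the law of $Z_t$ and every $y$ with $\max_ib_i(y)\le\log L$,*
$$\langle F_t(z),z-y\rangle\le V(y)-V(z)+\mathrm{err}_t(z).\tag{5}$$
*Moreover, $\mathbb E\,\mathrm{err}_t(Z_t)\le72L^2D_t+2S_t+7ne^{-L/2}$.*

Inequality (5) is the only property of the force that Lu's acceleration argument needs.

**Lemma 3.** *Let $\Omega\subseteq\{\max_ib_i\le\log L\}$ be compact and convex with $\Pi(\Omega)>0$, and let $\nu=\Pi(\cdot\mid\Omega)$. Then*
$$0\le\tfrac12W_2^2(Z_0,\nu)+\int_0^4(4-t)\Big[2D_t-K_t-S_t+\mathrm{KL}(\nu\|\Pi)+\mathbb E\,\mathrm{err}_t(Z_t)\Big]dt.$$

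## 4 Proofs

Throughout, $\mu=1$. The flow (3) has a globally Lipschitz vector field, the jump rates are bounded, and $U$ has Gaussian tails. Hence all moments of $(Z_t,P_t)$ are bounded on bounded time intervals, and they stay finite from round to round.

### 4.1 Proof of Theorem 1

#### 4.1.1 Some known results

We use the following standard facts.

**(a)** A 1-strongly log-concave probability measure $\rho$ satisfies the Poincaré, Talagrand and log-Sobolev inequalities [2, 4]:
$$\mathrm{Var}_\rho(u)\le\mathbb E_\rho\|\nabla u\|^2,\qquad W_2^2(\rho',\rho)\le2\,\mathrm{KL}(\rho'\|\rho)\le\mathbb E_{\rho'}\Big\|\nabla\log\frac{d\rho'}{d\rho}\Big\|^2.$$

**(b)** We have $\mathbb E_{\rho'}u\le\mathrm{KL}(\rho'\|\rho)+\log\mathbb E_\rho e^u$. The relative entropy is the supremum of $\mathbb E_{\rho'}u-\log\mathbb E_\rho e^u$ over bounded measurable $u$.

**(c)** Let $\rho,\nu$ be probability densities with finite second moments. There is a convex function $\varphi$ whose gradient transports $\rho$ optimally to $\nu$. It satisfies $\rho=\nu(\nabla\varphi)\det\nabla_A^2\varphi$, $\rho$-almost everywhere. Here $\nabla_A^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian, and the singular part is positive semidefinite. These are the theorems of Brenier and McCann; see [17] and [25, Chapters 2 and 4].

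We also need the upper tail of $Q$. Since $\omega(b)\le e^b$, the normalizing constant of $Q$ is at least 1. Its density at $\log L+u$, for $u>0$, is therefore at most $Le^{-L}e^{-(L-1)u}$. For $L\ge6$ this gives
$$Q(b>\log L)\le2e^{-L},\qquad\mathbb E_Q\big[e^{\omega(b)/2}\mathbf 1\{b>\log L\}\big]\le3e^{-L/2}.\tag{6}$$

#### 4.1.2 Contraction in one round

Let $\delta=e^{-L/4}$. If $C$ is large enough, the additive terms $12M\sqrt Le^{-L/2}$ and $7ne^{-L/2}$ in Lemmas 1 and 2 are at most $\delta$.

We first choose $\Omega$. Let $\Pi'$ be $\Pi$ conditioned on $\max_ib_i\le\log L$. By (6), $\mathrm{KL}(\Pi'\|\Pi)=O(ne^{-L})$. We can couple $\Pi$ and $\Pi'$ by keeping $x$ and redrawing those $b_i$ that exceed $\log L$. Since $c_i\ge1/n$, this gives $W_2^2(\Pi,\Pi')=O(n^3Le^{-L})$. Let $\Omega$ be the intersection of $\{\max_ib_i\le\log L\}$ with a sufficiently large closed ball. Then
$$\mathrm{KL}(\nu\|\Pi)\le\delta,\qquad W_2^2(\Pi,\nu)\le\delta.$$

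Next, couple $X_0$ optimally with $Y\sim\pi$, and lift both points using the same $\beta_i$. Assumption 2 and (a) give
$$W_2^2(Z_0,\Pi)\le\mathbb E\Big[\|X_0-Y\|^2+\sum_i\frac{(f_i(X_0)-f_i(Y))^2}{c_i^2}\Big]\le2W_2^2(X_0,\pi)\le4K_0.$$
By the triangle inequality, $\frac12W_2^2(Z_0,\nu)\le4K_0+\delta$.

Put $R=73L^2$. By Lemma 2 and then Lemma 1, the bracket in Lemma 3 is at most
$$-K_t+R(S_t+D_t)+2\delta\le-K_t+R(K_0+\delta-K_t)+2\delta.$$
Let $\bar K=\frac18\int_0^4(4-t)K_t\,dt$. Dividing the inequality of Lemma 3 by 8 gives
$$(1+R)\bar K\le\big(R+\tfrac12\big)K_0+(R+3)\delta.$$
The output of the round is $X_\tau$, and $\tau$ is independent of the process. By convexity of relative entropy,
$$\mathrm{KL}(X_\tau\|\pi)\le\bar K\le\Big(1-\frac1{148L^2}\Big)K_0+2\delta.\tag{7}$$

#### 4.1.3 Initialization and number of queries

Each $f_i$ is $c_i$-Lipschitz, so $\sum_if_i$ is $M$-Lipschitz. By the log-Sobolev inequality for $\pi$, the initial relative entropy is at most $M^2/2$. Iterating (7), the output satisfies
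$$\mathrm{KL}(X\|\pi)\le\tfrac12M^2e^{-N/(148L^2)}+296L^2\delta\le\varepsilon^2$$
for $C$ large enough. A round makes at most $8\sum_i\Lambda_i=O(ML^{3/2})$ queries in expectation, and $N=O(L^3)$. ∎

### 4.2 Analysis of the capped jumps

#### 4.2.1 Proof of Lemma 1

Write $\zeta=(z,p)$ and $H(\zeta)=V(z)+\frac12\|p\|^2$. Let $\Phi_r$ be the flow (3), and let
$$\mathcal Ju(z,p)=\sum_ia_iw(v_i)\big[\mathbb E\,u(z,p-(v_i+U)\theta_i)-u(z,p)\big]$$
be the jump part of the generator. It is a bounded operator on bounded functions.

Fix a bounded measurable function $u_0$, and set $u_t(\zeta)=\mathbb E[u_0(Z_t,P_t)\mid(Z_0,P_0)=\zeta]$. Duhamel's formula gives
$$u_{t-r}(\Phi_r\zeta)=u_0(\Phi_t\zeta)+\int_r^t(\mathcal Ju_{t-r'})(\Phi_{r'}\zeta)\,dr'.$$
The flow conserves $V_0+\frac12\|p\|^2$. Along a $C^1$ curve, a convex function obeys the chain rule at almost every time, for every choice of subgradient. Hence $\frac d{dr}H(\Phi_r\zeta)=(\sum_ia_iv_i)(\Phi_r\zeta)$ for almost every $r$.

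The flow also preserves Lebesgue measure, so
$$I(r):=\int e^{u_{t-r}-H}\,d\zeta=\int\exp\big(u_{t-r}(\Phi_r\zeta)-H(\Phi_r\zeta)\big)\,d\zeta.$$
The last integrand is absolutely continuous in $r$. The functions $u_{t-r}$, $\mathcal Ju_{t-r}$ and $a_i$ are bounded, so Fubini's theorem applies. It shows that $I$ is absolutely continuous, with
$$-I'(r)=\int e^{u_{t-r}}\Big(\mathcal Ju_{t-r}+\sum_ia_iv_i\Big)e^{-H}\,d\zeta.$$

Consider the contribution of loss $i$. Fix $z$ and the part of $p$ orthogonal to $\theta_i$, and integrate over $v_i$, whose weight is $\gamma$. Apply Lemma 4 below with $g=e^{u_{t-r}}$, and use $a_i\le\sqrt2c_iL$. Summing over $i$ gives
$$-I'(r)\le\alpha I(r),\qquad\alpha:=3M\sqrt L\,e^{-L/2}.$$
Thus $\mathbb E_{\widehat\Pi}e^{u_t}\le e^{\alpha t}\,\mathbb E_{\widehat\Pi}e^{u_0}$. By (b),
$$\mathbb E\,u_0(Z_t,P_t)=\mathbb E\,u_t(Z_0,P_0)\le K_0+\alpha t+\log\mathbb E_{\widehat\Pi}e^{u_0}.$$
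Taking the supremum over $u_0$ in (b) proves the lemma. ∎

#### 4.2.2 An auxiliary lemma

**Lemma 4.** *If $g:\mathbb R\to(0,\infty)$ is measurable and $\log g$ is bounded, then*
$$\int g(v)\Big[w(v)\big(\mathbb E\log g(-U)-\log g(v)\big)+v\Big]\gamma(v)\,dv\le\frac{2e^{-L/2}}{\sqrt L}\int g\gamma.$$

*Proof.* Let $m_w=\int w\gamma$, and note that $m_w\ge\int\min\{v_+,1\}\gamma\ge0.3$. Let $\bar g=\mathbb Eg(-U)$. By Jensen's inequality, we may replace $\mathbb E\log g(-U)$ by $\log\bar g$.

The half-line $v<0$ contributes $\int_{v<0}vg\gamma\le-m_w\bar g$. For $v>0$, maximizing over the value of $g(v)$ gives
$$g(v)\Big[w(v)\log\frac{\bar g}{g(v)}+v\Big]\le\bar g\,w(v)\,e^{v/w(v)-1}.$$
The exponential equals 1 for $v\le\sqrt L$. The whole integral is therefore at most
$$\bar g\int_{\sqrt L}^\infty\sqrt L\,\big(e^{v/\sqrt L-1}-1\big)\gamma(v)\,dv\le\bar g\,\frac{\gamma(\sqrt L)}{L-1},$$
where we used $\gamma(\sqrt L+u)\le\gamma(\sqrt L)e^{-\sqrt Lu}$. To finish, use $\bar g\le(\sqrt L/m_w)\int g\gamma$, $\gamma(\sqrt L)\le0.4e^{-L/2}$ and $L\ge6$. ∎

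### 4.3 Analysis of the mean force

#### 4.3.1 Proof of Lemma 2

Write $r_i=r_{i,t}(z)\ge0$, $b_i=b_i(z)$ and $\Delta_i=b_i(y)-b_i(z)$. By (4) and the convexity of $V_0$ and $b_i$,
$$\langle F_t(z),z-y\rangle\le V_0(y)-V_0(z)+\sum_ir_i\,\omega'(b_i)\,\Delta_i.$$
Suppose that $b_i\le\log L$. We use the inequality
$$r\Delta\le e^\Delta+r\log r-r\le e^\Delta-1+(r-1)^2.$$
Multiplying by $e^{b_i}\le L$ shows that the $i$th term is at most $\omega(b_i(y))-\omega(b_i)+L(r_i-1)^2$.

Suppose instead that $b_i>\log L$. Then $\Delta_i<0$, so the $i$th term is at most $0\le\omega(b_i(y))$. Hence (5) holds with
$$\mathrm{err}_t(z)=L\sum_i(r_i-1)^2+\sum_i\omega(b_i)\mathbf 1\{b_i>\log L\}.$$

*The first sum.* Gaussian integration by parts gives $\int vw(v)\gamma(v)\,dv=\int_0^{\sqrt L}\gamma$. It follows that $\mathbb EU\le0.5/0.3<2$, so $k$ is $3\sqrt L$-Lipschitz. It also follows that
$$\bar r:=\int k\gamma=2\int_0^{\sqrt L}\gamma\in[1-e^{-L/2},1].$$
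By Lemma 1, $Z_t$ has a density. So almost surely every $f_i$ is differentiable at $X_t$. At such a point, Assumption 2 gives $\sum_i\langle g_i,q\rangle^2/c_i^2\le\|q\|^2$ for all $q\in\mathbb R^d$. Since $\|\nabla b_i\|\ge c_i$, every $(q,q')\in\mathbb R^d\times\mathbb R^n$ satisfies
$$\sum_i\langle\theta_i,(q,q')\rangle^2\le\sum_i\Big(\frac{\langle g_i,q\rangle}{c_i}-q_i'\Big)^2\le2\|(q,q')\|^2.$$
Let $P$ have the conditional law of $P_t$ given $Z_t=z$, and couple it optimally with $P'\sim\mathcal N(0,I_m)$. By Jensen's inequality and (a),
$$\sum_i(r_i-\bar r)^2\le9L\,\mathbb E\sum_i\langle\theta_i,P-P'\rangle^2\le18L\,W_2^2(P,P')\le36L\,\mathrm{KL}(P\|P').$$
Averaging over $z$ gives $L\,\mathbb E\sum_i(r_i-1)^2\le72L^2D_t+2nLe^{-L}$.

*The second sum.* Under $\Pi$, the vector $(b_i)$ has law $Q^{\otimes n}$ given $x$. Apply (b) conditionally on $X_t$ to half of the sum, and use (6). This bounds its expectation by
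$$2S_t+2n\log(1+3e^{-L/2})\le2S_t+6ne^{-L/2}.$$
Since $2Le^{-L}\le e^{-L/2}$, the lemma follows. ∎

#### 4.3.2 Proof of Lemma 3

We differentiate a Wasserstein distance twice, as in [16]. Our process has little regularity, so we smooth the position and work with second differences.

Fix $\sigma>0$ and an independent $\xi\sim\mathcal N(0,I_m)$. Define the continuous function
$$W(t)=\tfrac12W_2^2(Z_t+\sigma\xi,\nu)=\tfrac12\mathbb E\|Z_t\|^2-\mathcal C(t)+\text{const},$$
where $\mathcal C(t)$ is the maximum of $\mathbb E\langle Z_t+\sigma\xi,Y\rangle$ over couplings with $Y\sim\nu$. In this proof, constants in $O(\cdot)$ are uniform over times in $[0,4]$ but may depend on everything else. By Lemma 1 and the moment bounds, all entropies below are bounded on $[0,4]$.

**Step 1: Smoothed potentials.** Let $\varphi_t$ be the convex function from (c) that transports $Z_t+\sigma\xi$ to $\nu$. The source density is positive everywhere, so $\varphi_t$ is finite and $\nabla\varphi_t\in\Omega$ almost everywhere. Put $\chi_t(z)=\mathbb E\varphi_t(z+\sigma\xi)$. Then $\chi_t$ is convex, $\nabla\chi_t\in\Omega$, and the second and third derivatives of $\chi_t$ are bounded uniformly in $t$. Writing $\varphi_t^*$ for the convex conjugate, we have
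$$\mathcal C(t)=\mathbb E\chi_t(Z_t)+\mathbb E_\nu\varphi_t^*.\tag{8}$$
By (c), $\nabla^2\chi_t(z)\succeq\mathbb E\nabla_A^2\varphi_t(z+\sigma\xi)$. Jensen's inequality and the Jacobian equation in (c) give
$$\mathbb E\log\det\nabla^2\chi_t(Z_t)\ge\mathrm{Ent}(\nu)-\mathrm{Ent}(Z_t+\sigma\xi)=:J(t).\tag{9}$$
Jensen's inequality for the convex function $V$ gives
$$\mathbb EV(\nabla\chi_t(Z_t))\le\mathbb E_\nu V.\tag{10}$$

**Step 2: A midpoint inequality.** Fix $0<h<\min\{t,4-t\}$, and write $\chi_\pm=\chi_{t\pm h}$ and $\varphi_\pm=\varphi_{t\pm h}$. Let $j=\mathbb E[P_t\mid Z_t]$ and $\Sigma=\mathrm{Cov}(P_t\mid Z_t)$. For $Y=\nabla\varphi_t(Z_t+\sigma\xi)$, the Fenchel–Young inequality gives
$$2\langle Z_t+\sigma\xi,Y\rangle\le\sum_\pm\big[\varphi_\pm(Z_t\pm hj+\sigma\xi)+\varphi_\pm^*(Y)\big].$$
Taking expectations and using (8) at the times $t\pm h$, we obtain
$$\mathcal C(t+h)+\mathcal C(t-h)-2\mathcal C(t)\ge\sum_\pm\mathbb E\big[\chi_\pm(Z_{t\pm h})-\chi_\pm(Z_t\pm hj)\big].\tag{11}$$

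**Step 3: Expansion.** Let $\chi$ be $\chi_\pm$ or $\frac12\|\cdot\|^2$. The function $r\mapsto\mathbb E\chi(Z_r)$ has derivative $\mathbb E\langle\nabla\chi(Z_r),P_r\rangle$. By Dynkin's formula, this derivative is absolutely continuous, and
$$\frac{d^2}{dr^2}\mathbb E\chi(Z_r)=\mathbb E\big[P_r^\top\nabla^2\chi(Z_r)P_r+\langle\nabla\chi(Z_r),F_r(Z_r)\rangle\big].\tag{12}$$
For $|r-t|\le h$ we have $\mathbb E\|P_r-P_t\|^2=O(h)$ and $\mathbb E\|Z_r-Z_t\|^2=O(h^2)$.

Expand both terms in each summand of (11) to second order. The first-order terms cancel, because $j$ is the conditional mean of $P_t$. The summand therefore equals
$$\frac{h^2}2\,\mathbb E\,\mathrm{tr}\big(\nabla^2\chi_\pm(Z_{t\pm h})\,\Sigma\big)+\int_0^h(h-r)\,\mathbb E\big\langle\nabla\chi_\pm(Z_{t\pm r}),F_{t\pm r}(Z_{t\pm r})\big\rangle\,dr+O(h^{5/2}).\tag{13}$$

For positive semidefinite matrices, $\mathrm{tr}(B\Sigma)\ge m+\log\det B+\log\det\Sigma$. Since Gaussians maximize entropy for a given covariance,
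$$\mathbb E\log\det\Sigma\ge2\,\mathrm{Ent}(P_t\mid Z_t)-m\log(2\pi e)=\mathbb E\|P_t\|^2-m-2D_t.$$
With (9), the expected trace in (13) is thus at least $J(t\pm h)+\mathbb E\|P_t\|^2-2D_t$.

By (12), the second difference of $\frac12\mathbb E\|Z_t\|^2$ is
$$h^2\,\mathbb E\|P_t\|^2+\sum_\pm\int_0^h(h-r)\,\mathbb E\langle Z_{t\pm r},F_{t\pm r}(Z_{t\pm r})\rangle\,dr+O(h^{5/2}).$$
We subtract (11), and the terms $\mathbb E\|P_t\|^2$ cancel. We bound the force terms by (5), with $z=Z_{t\pm r}$ and $y=\nabla\chi_\pm(z)\in\Omega$. Since $V$ is Lipschitz on $\Omega$, inequality (10) gives $\mathbb EV(y)\le\mathbb E_\nu V+O(h)$. Altogether,
$$\begin{aligned}W(t+h)+W(t-h)-2W(t)\le{}&h^2\Big[2D_t-\frac{J(t+h)+J(t-h)}2\Big]\\&+\int_{-h}^h(h-|r|)\Big[\mathbb E_\nu V-\mathbb EV(Z_{t+r})+\mathbb E\,\mathrm{err}_{t+r}(Z_{t+r})\Big]dr+O(h^{5/2}).\end{aligned}$$

**Step 4: Passing to the limit.** Divide by $h^2$, integrate against a nonnegative smooth function with compact support in $(0,4)$, and let $h\to0$. Translations are continuous in $L^1$, so $W''\le B_\sigma$ in the sense of distributions, where
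$$B_\sigma(t)=2D_t+\big[\mathbb E_\nu V-\mathrm{Ent}(\nu)\big]-\big[\mathbb EV(Z_t)-\mathrm{Ent}(Z_t+\sigma\xi)\big]+\mathbb E\,\mathrm{err}_t(Z_t).$$
Hence $W(t)-\int_0^t(t-r)B_\sigma(r)\,dr$ is concave on $[0,4]$.

Its right derivative at 0 is nonpositive. Indeed, $P_0$ is centered and independent of $(Z_0,\xi)$, so keeping the optimal coupling from time 0 gives $W(t)\le W(0)+O(t^2)$. Therefore
$$0\le W(4)\le W(0)+\int_0^4(4-t)B_\sigma(t)\,dt.$$

Now let $\sigma\downarrow0$. Then $W(0)\to\frac12W_2^2(Z_0,\nu)$. Also $\mathrm{Ent}(Z_t+\sigma\xi)\downarrow\mathrm{Ent}(Z_t)$, because adding noise increases entropy, and entropy is upper semicontinuous under $W_2$ convergence. The difference of the two brackets in $B_\sigma$ therefore decreases to $\mathrm{KL}(\nu\|\Pi)-\mathrm{KL}(Z_t\|\Pi)$. Monotone convergence completes the proof. ∎

### 4.4 Proof of Theorem 2

Each loss hides a block of random signs behind a maximum. The single-block function and the scanning argument below come from lower bounds for non-smooth optimization [10, 22].

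Let $A=G/\sqrt n$, $B=nA=\sqrt n\,G$, $q=\max\{1,\lfloor A/4\rfloor\}$ and $d=nq$. Then $d\le\max\{n,B/4\}\le B^2/G$. For independent uniform signs $\sigma_{ij}$, define
$$f_i(x)=A\max_{j\le q}\sigma_{ij}x_{ij},\qquad x\in\mathbb R^{n\times q}.$$
The losses $\ell_i=nf_i$ depend on disjoint blocks, so they satisfy (2). Let $\mathrm{clip}$ denote projection onto $[-1,1]$, and consider the statistic
$$T(x)=-\sum_{i,j}\sigma_{ij}\,\mathrm{clip}(x_{ij}).$$

**The statistic is large under the target.** Let $X\sim\pi$ and $Y_{ij}=\sigma_{ij}X_{ij}$. The gradient of the potential has mean zero under $\pi$, and each $j$ attains the maximum with probability $1/q$. Hence $\mathbb EY_{ij}=-A/q$. By (a), $\mathrm{Var}\,Y_{ij}\le1$.

- If $A\ge8$, then $A/q\ge4$ and $q\ge A/8$. Chebyshev's inequality gives $\mathbb P(Y_{ij}>-1)\le1/9$, so $\mathbb ET(X)\ge\frac79nq\ge B/20$.
- If $A<8$, then $q=1$ and $Y_{i1}\sim\mathcal N(-A,1)$. So $\mathbb ET(X)=n\int_0^A\int_{u-1}^{u+1}\gamma(v)\,dv\,du\ge0.47\,n\min\{A,1\}\ge B/20$.

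By (a) again, $\mathrm{Var}\,T(X)\le d$. Thus $\mathbb P(T(X)\ge B/40)\ge1-1600/G$. The output $\widehat X$ of a correct algorithm must therefore satisfy
$$\mathbb P\big(T(\widehat X)\ge B/40\big)\ge\tfrac34-1600/G.\tag{14}$$

**Each query reveals few signs.** Answer a query $(i,x)$ by scanning the indices $j$ in decreasing order of $|x_{ij}|$, with ties broken by index. Reveal each sign in turn, and stop at the first $j$ with $\sigma_{ij}x_{ij}\ge0$. This index attains the maximum, so it determines the value and a subgradient. If there is no such index, the whole block has been revealed, and we use its first maximizer.

Each newly revealed sign stops the scan with probability at least $1/2$. If the algorithm makes $\mathsf N$ queries, the set $\mathcal R$ of revealed signs therefore satisfies $\mathbb E|\mathcal R|\le2\,\mathbb E\mathsf N$.

Given the revealed signs and the randomness of the algorithm, $\widehat X$ is fixed, and the other signs are independent and uniform. Their contribution to $T(\widehat X)$ has second moment at most $d$. The revealed signs contribute at most $|\mathcal R|$. Applying the inequalities of Markov and Chebyshev at level $B/80$ gives
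$$\mathbb P\big(T(\widehat X)\ge B/40\big)\le\frac{160\,\mathbb E\mathsf N}B+\frac{6400}G.$$
For $G\ge32000$, this and (14) imply $\mathbb E\mathsf N\ge B/320$. The bound holds on average over the signs, and hence for some choice of them. ∎

## 5 Conclusion

We have shown that sampling from a strongly log-concave finite sum, with convex losses that are Lipschitz in mean square, takes $\widetilde\Theta(\sqrt n\,G/\sqrt\mu)$ first-order queries. In contrast with optimization, the accelerated rate needs no proximal oracle for the losses.

Some questions remain. If every loss is required to be $G$-Lipschitz, Theorem 1 improves on [11] whenever $G^2/\mu\gg n$. For that smaller class, however, Theorem 2 gives only $\Omega(G/\sqrt\mu)$, and we do not know whether the factor $\sqrt n$ is necessary. Our algorithm also uses function values, and it is open whether subgradients alone give the same rate. We have not tried to optimize the power of the logarithm.
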